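# Swaying Elections on Trees: NP-Completeness and ETH-Tight Treewidth Bounds in Friedkin-Johnsen Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator may change the resistance to persuasion of $k$ agents, called stooges, and wants to raise the median opinion of a Friedkin-Johnsen (FJ) equilibrium. Ristache, Spaeh, and Tsourakakis showed that this objective is inapproximable on general networks unless $\mathsf P=\mathsf{NP}$, and gave an exact polynomial-time algorithm for flipping the median on directed hierarchies. They asked whether efficient algorithms exist when treewidth or another graph parameter is small. How far beyond hierarchies does tractability reach?

We prove that flipping the median is NP-complete on undirected trees, even with unit weights, all resistances $1/2$, binary innate opinions, and threshold $1/2$. With general weights and resistances, it is NP-complete on paths. Approximation behaves differently. For inputs of length $L$ and treewidth $\mathrm{tw}$, we compute a $(1-\varepsilon)$-approximation of the best median, within budget, in time $(L/\varepsilon)^{O(\mathrm{tw})}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. Indeed, for any fixed $\delta>0$, time $f(\mathrm{tw})\,n^{o(\mathrm{tw})}$ does not suffice even for a factor of $2^{n^{1-\delta}}$ on $n$ agents.

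## 1 Introduction

When agents vote according to whether their opinion exceeds a threshold, the median opinion decides the election. Ristache, Spaeh, and Tsourakakis [RST25] therefore measure the vulnerability of a network by the number of stooges needed to move the median across the threshold. Their complexity results concern two extremes. On general directed networks, the best median is NP-hard to approximate within any factor. On hierarchies, which are rooted trees where agents listen only to their children, a dynamic program finds an optimal set of stooges in time $O(n^5)$.

Their paper closes by asking about the networks in between. One might expect a dynamic program for rooted trees to extend to undirected trees, and then to bounded treewidth.

> **Problem 1 (Informal Statement - Flipping the Median on Tree-Like Networks).** Can optimal or nearly optimal stooges be found efficiently when the network has small treewidth, or is simple according to another graph parameter?

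Our contributions to this question are as follows. Throughout, the budget counts stooges.

- We prove that flipping the median is NP-complete on **undirected trees** with unit weights, resistances $1/2$, innate opinions in $\{0,1\}$, and threshold $1/2$. These are the parameter values of most real-world experiments in [RST25]. An instance is just a two-colored tree and a budget, so the hardness does not come from large input numbers.

- With general rational weights and resistances, we prove NP-completeness on **undirected paths** and on directed networks with **vertex cover number at most four**. Unless $\mathsf P=\mathsf{NP}$, this excludes exact polynomial-time algorithms for bounded values of any parameter that is bounded on either class. Examples are pathwidth, bandwidth, maximum degree, and treedepth.

- We give a fully polynomial approximation scheme for the median on networks of any fixed treewidth. It allows arbitrary directions, weights, and resistances, and runs in time $(L/\varepsilon)^{O(\mathrm{tw})}$.

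- Assuming ETH, we show that the exponent cannot be improved to $o(\mathrm{tw})$. On connected undirected networks with unit weights, resistances $1/2$, and binary opinions, such an algorithm cannot even achieve the factor $2^{n^{1-\delta}}$. On these networks, recruiting no stooges already achieves the factor $8^n$.

## 2 Related work

**The Friedkin-Johnsen model.** Each agent $u\in V$ has an innate opinion $s_u\in[0,1]$ and a resistance $\alpha_u\in[0,1]$. Normalizing nonnegative weights $w_{uv}$ gives a row-stochastic matrix $W$. The equilibrium $x^\star(\alpha)$ of the generalized FJ model [FJ90, ACK+22] solves

$$x_u=\alpha_us_u+(1-\alpha_u)(Wx)_u\qquad(u\in V).\tag{1}$$

The solution is unique exactly when every node can reach a node of positive resistance. We call such a vector $\alpha$ *admissible*.

We use two standard facts. First, consider a walk from $u$ that stops at its current node $v$ with probability $\alpha_v$ and otherwise moves according to $W$. Then $x^\star_u$ is the expected innate opinion where it stops [GTT13]. Second, a vector that satisfies (1) with "$\le$" is at most $x^\star$. We call this the *comparison principle*.

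**Optimizing the equilibrium.** Abebe et al. [ACK+22] introduced interventions on resistances and proved NP-hardness for the sum of opinions under a cardinality budget. Chan and Lee [CL21] treated $\ell_1$ budgets. The median objective is due to [RST25], which is the closest work to ours. Biondi et al. [BBPC26] recently showed that flipping the median by adding directed edges is NP-hard, also with binary opinions and equal resistances. Their intervention is different, and their theorem does not restrict treewidth. We know of no earlier result on the complexity of the stooge problem on undirected trees.

**Networks of small treewidth.** Small treewidth speeds up the analysis of Markov chains and decision processes [ACG+20], and effective-resistance network design has an approximation scheme on series-parallel graphs [CLS+19]. We borrow four ideas from elsewhere:

- Forcing an equality through two opposing inequalities and a budget is familiar from two-dimensional knapsack [MC84].
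- Encoding a vertex by two complementary distances follows the $(k,r)$-center lower bound of Katsikarelis, Lampis, and Paschos [KLP19].
- Geometrically rounded counters on tree decompositions appear in the work of Lampis [Lam14].
- The stability of Markov chains under entrywise relative errors is classical [FW84, OC93].

## 3 Proposed constructions

All inputs are rational, and $L$ is their total bit length. Both the input resistances $\alpha$ and the modified resistances $\alpha'$ must be admissible. A *stooge* is a node with $\alpha'_u\ne\alpha_u$.

The median is the $(\lfloor n/2\rfloor+1)$-th largest opinion. It exceeds $\theta$ exactly when a strict majority of nodes are *supporters*, meaning that $x^\star_u>\theta$. All our hard instances have odd $n$, so they do not depend on this convention.

> **Problem 2 (Maximizing the Median).** Given $(\alpha,W,s)$ and $k$, maximize $\mathrm{Median}(x^\star(\alpha'))$ subject to $\|\alpha'-\alpha\|_0\le k$.

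> **Problem 3 (Flipping the Median, Decision Version).** Given also $\theta$, decide whether some $\alpha'$ with $\|\alpha'-\alpha\|_0\le k$ has $\mathrm{Median}(x^\star(\alpha'))>\theta$.

Graph parameters refer to the underlying undirected graph without loops. We call a network *uniform* if it is connected, undirected, and unweighted, all resistances are $1/2$, and $s\in\{0,1\}^V$.

As in [ACK+22], extreme resistances suffice.

**Lemma 1.** *Let $\alpha'$ be admissible.*

*(a) The resistances of the stooges can be reset to values in $\{0,1\}$ so that the vector stays admissible and no opinion decreases.*

*(b) If $s$ is binary, then resetting $\alpha'_u$ to $s_u$ on any set of nodes decreases no opinion, provided the result is admissible.*

*Proof.* Let $x=x^\star(\alpha')$. For (a), give a stooge $u$ resistance $1$ if $s_u\ge x_u$. Otherwise $x_u\le(Wx)_u$, and we give it resistance $0$. Then $x$ satisfies the new system (1) with "$\le$", so only admissibility needs checking.

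Suppose a closed strongly connected set $C$ now has only zero resistances. Then $x\le Wx$ on $C$, so $x$ is constant on $C$. Some $u\in C$ had $\alpha'_u>0$. It was reset to $0$, so $s_u<x_u$. This contradicts $x_u=\alpha'_us_u+(1-\alpha'_u)x_u$.

Part (b) follows by comparison, because $x_u\le s_u$ if $s_u=1$, and $x_u\le(Wx)_u$ if $s_u=0$. $\square$

In particular, Problem 3 is in NP.

### 3.1 Hardness of Problem 3

**Theorem 1.** *Problem 3 is NP-complete on uniform trees with $\theta=1/2$.*

In a hierarchy, a subtree affects its ancestors through one opinion, and a larger value is always better. In an undirected tree, a stretch of the network influences agents on both sides, and favoring one side can harm the other. Our reduction from Subset Sum builds a row of blocks, each offering two placements of two stooges. Switching placements in block $j$ raises the opinion at the left end, and lowers the opinion at the right end, by an amount proportional to the input number $a_j$.

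The main obstacles are to produce exponentially precise values from binary opinions and to exclude every unintended use of the budget. The proof is in Appendix A. When weights are available, much simpler graphs suffice, as we show in Appendix B.

**Theorem 2.** *With general rational weights, resistances, and innate opinions, Problem 3 with $\theta=1/2$ is NP-complete on (a) undirected paths and (b) directed networks with vertex cover number at most $4$.*

### 3.2 Hardness of approximating Problem 2

**Theorem 3.** *Assume ETH, and let $f$ be any computable function.*

*(a) For every fixed $\delta\in(0,1)$, no algorithm approximates Problem 2 on uniform networks within a factor $2^{n^{1-\delta}}$ in time $f(\mathrm{tw})\,n^{o(\mathrm{tw})}$.*

*(b) No algorithm, given $\varepsilon$, solves Problem 2 within additive error $\varepsilon$ on weighted directed networks in time $f(c)(L/\varepsilon)^{o(c)}$. Here $c$ may be the treewidth or the vertex cover number.*

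The proof is in Appendix C. Part (a) uses exponentially small medians. Part (b) uses elections at threshold $1/2$ with an inverse-polynomial margin.

The exponent $1-\delta$ in (a) is essentially the largest possible. If $s\ne0$, consider a shortest path from any node to a node with innate opinion $1$. Its degrees sum to at most $3n$. The walk follows this path and stops at its end with probability at least $\prod_v (2\deg v)^{-1}\ge\prod_v2^{-\deg v}\ge8^{-n}$. Thus recruiting no stooges is an $8^n$-approximation.

### 3.3 A matching approximation scheme

**Theorem 4.** *For any network of treewidth $\mathrm{tw}\ge1$ and any $\varepsilon\in(0,1)$, one can find at most $k$ stooges whose median is at least $1-\varepsilon$ times the optimum of Problem 2, in time $(L/\varepsilon)^{O(\mathrm{tw})}$.*

Hence, at fixed treewidth, a winning intervention can be found in polynomial time whenever one with an inverse-polynomial margin exists. The instances of Theorems 1 and 2 have exponentially small margins.

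The walk may take exponentially long to stop, so rounding the opinions themselves is unsafe. We round the *differences* between opinions instead.

**Forest formulation.** By Lemma 1(a), we may restrict each $\alpha'_u$ to $\{0,1,\alpha_u\}$. Add terminals $\bot$ and $\top$ with fixed values $0$ and $1$. For $\eta\ge0$, put

$$p_{uv}=(1-\alpha'_u)W_{uv}\ \ (v\ne u),\qquad p_{u\top}=\alpha'_us_u,\qquad p_{u\bot}=\alpha'_u(1-s_u)+\eta .$$

Let $x^\eta$ solve $\sum_vp_{uv}(x_v-x_u)=0$ for all $u\in V$. For $\eta=0$, this is (1).

A *forest* chooses one outgoing arc at every $u\in V$ without creating a cycle. Its weight is the product of the chosen coefficients. Let $F$ be the total weight of all forests, and $F_u$ the weight of those in which $u$ leads to $\top$. The Markov chain forest formula states that if $F>0$, the unique solution is $x_u^\eta=F_u/F$ [FW84, Chapter 6, §3].

Let $\mu$ be the least positive coefficient that can occur at $\eta=0$, and fix $\eta=\varepsilon\mu^n/(8n)$. For admissible $\alpha'$, we have $F\ge\mu^n$ at $\eta=0$. Introducing $\eta$ increases $F$ by at most $(1+\eta)^n-1\le\varepsilon\mu^n/4$ and does not decrease $F_u$. Thus

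$$x^\eta(\alpha')\ge x^\star(\alpha')/(1+\varepsilon/4).\tag{2}$$

Conversely, any $\alpha'$ can be *repaired* by restoring $\alpha$ on the nodes that cannot reach a positive resistance. These nodes have $x^\eta_u=0$. The repaired vector is admissible, has no additional stooges, and by comparison has equilibrium at least $x^\eta(\alpha')$. It therefore suffices to optimize $x^\eta$.

For $y\in[0,1]^V$, extended to the terminals, define

$$\mathrm{up}_u(y)=\sum_vp_{uv}(y_v-y_u)^+,\qquad \mathrm{down}_u(y)=\sum_vp_{uv}(y_u-y_v)^+.$$

**Lemma 2.** *If $\beta\ge1$ and $\mathrm{down}_u(y)\le\beta\,\mathrm{up}_u(y)$ for all $u$, then $x^\eta\ge\beta^{-n}y$.*

*Proof.* Multiply $p_{uv}$ by $\beta$ whenever $y_v>y_u$. The new coefficients satisfy $\sum_v\tilde p_{uv}(y_v-y_u)\ge0$, so $y$ is at most the solution $\tilde x$ of the new system. Each forest weight grows by a factor in $[1,\beta^n]$. Hence $\tilde x\le\beta^nx^\eta$. $\square$

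**Algorithm and complexity.** Compute a rooted binary tree decomposition of width $\mathrm{tw}$ with $h=O(n)$ bags, in time $n^{O(\mathrm{tw})}$ [ACP87]. Add both terminals to every bag. Assign each possible arc to one bag containing its endpoints.

By Cramer's rule, distinct values of $x^\eta$, including the terminal values, differ by at least $2^{-B}$, where $B=\mathrm{poly}(L,\log(1/\varepsilon))$. Set $\rho=1+\varepsilon/(28hn)$, and let $\mathcal G$ be the set of integer powers of $\rho$ in $[2^{-B-1},1]$.

A *picture* of a bag $X$ is a function $y^X:X\to[0,1]$ obtained as follows. Order $X$ from $\bot$ to $\top$, choose the consecutive gaps from $\mathcal G\cup\{0\}$, not all zero, and rescale them to sum to $1$. Two functions on the same set are *$j$-close* if every difference $y_u-y_v$ of one is the corresponding difference of the other times a factor in $[\rho^{-j},\rho^j]$.

A *label* of a bag consists of a picture and, for each agent in the bag, a resistance, an up-counter, and a down-counter. A labeling of all bags is *valid* if:

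1. Adjacent bags agree on shared resistances, and their pictures are $2$-close on shared nodes.
2. Each counter of $u$ is the sum of the corresponding counters in the children containing $u$, plus the terms of $\mathrm{up}_u$ or $\mathrm{down}_u$ assigned to this bag. These terms are evaluated on the bag's picture. A nonzero sum is rounded up to a power of $\rho$.
3. In the highest bag $X(u)$ containing $u$, the down-counter of $u$ is at most $\rho^{4h}$ times its up-counter.

The algorithm finds the largest $\vartheta\in\mathcal G$ for which some valid labeling has at most $k$ stooges and $y^{X(u)}_u\ge\vartheta$ for a strict majority of agents. It returns the repaired resistances of that labeling. If no such $\vartheta$ exists, it returns $\alpha$.

Every gap and counter has $\mathrm{poly}(L/\varepsilon)$ possible values, and a bag has at most $n^{\mathrm{tw}+1}$ orders. So a bag has $(L/\varepsilon)^{O(\mathrm{tw})}$ labels. For each $\vartheta$, fill a bottom-up table indexed by the bag, its label, the number of stooges, and the number of agents reaching $\vartheta$, counting each $u$ at $X(u)$. This gives the stated running time.

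*Proof of Theorem 4.* We may assume that the optimum $\mathrm{OPT}$ is positive. Take an optimal $\alpha'$. In each bag, round the nonzero gaps of $x^\eta(\alpha')$ down to $\mathcal G$ and rescale. The resulting pictures are $1$-close to $x^\eta$, so condition 1 holds. The final counters are within a factor $\rho^{h+1}$ of $\mathrm{up}_u(x^\eta)=\mathrm{down}_u(x^\eta)$, so condition 3 holds. By (2), the algorithm finds

$$\vartheta\ge\rho^{-2}\,\mathrm{OPT}/(1+\varepsilon/4).$$

Now consider the labeling it selects. We glue the pictures into one vector $y$, starting with the root picture. Suppose $y$ is $j$-close to the picture on a bag $X'$ with child $X$. Then $y$ is $(j+2)$-close to $y^X$ on $X\cap X'$. Let $\psi$ be the piecewise linear map of $[0,1]$ that sends the values of $y^X$ on this intersection to those of $y$. Its slopes lie in $[\rho^{-j-2},\rho^{j+2}]$. Setting $y=\psi\circ y^X$ on $X$ therefore extends $y$ and makes it $(j+2)$-close to $y^X$.

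In the end, $y$ is $2h$-close to every picture. The final counters are thus within a factor $\rho^{3h}$ of $\mathrm{up}_u(y)$ and $\mathrm{down}_u(y)$. Lemma 2 applies with $\beta=\rho^{10h}$ and gives $x^\eta_u\ge\rho^{-12hn}y_u^{X(u)}$. The returned median is at least

$$\rho^{-14hn}\,\mathrm{OPT}/(1+\varepsilon/4)\ge(1-\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 4 Conclusion

Unless $\mathsf P=\mathsf{NP}$, the exact algorithm for hierarchies does not extend to undirected trees, even uniform ones. Bounded treewidth does permit arbitrarily good approximation of the median, and under ETH the exponent of our scheme has the optimal order.

Several questions remain. How well can the *number* of stooges be approximated on trees without relaxing the threshold? Is Problem 3 tractable on uniform paths? Can a fixed additive error be achieved in time $f(\mathrm{tw})\,L^{O(1)}$?

## A Hardness on Uniform Trees

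*Proof of Theorem 1.* We reduce from Subset Sum [GJ79]. The input consists of positive integers $a_1,\dots,a_m$ with $m\ge2$ and total $\bar a$, and a positive integer target $t\le\bar a$. Set

$$k=(m+1)(2m+1)+2m,\qquad \Gamma=6k+4\ge118,\qquad \Lambda=\Gamma^{4m},\qquad \tau=\frac{1}{\Gamma^{8}\Lambda\bar a}.$$

Let $D\ge2$ be the least integer with $8\Gamma(\Gamma-1)^{-D}\le\tau/4$. Then $D=O(m+\log\bar a)$. We write $\pm\epsilon$ for an error of absolute value at most $\epsilon$ in each coordinate.

### A.1 The tree

A *cell* is a node with $4k$ pendant leaves that share its innate opinion. The tree has three kinds of parts.

- **Pivots.** There are nodes $v_0,\dots,v_m$. Each has $2m$ pendant leaves, called its *followers*.
- **Blocks.** An *arm* is a path of $D+1$ cells followed by one node, called a *switch*. For $j=1,\dots,m$, block $j$ consists of two arms attached by their first cells to $v_{j-1}$ and two attached to $v_j$. Choose one arm on each side and join their first cells by an edge. These two arms and their switches are *bridged*. The other two are *plain*.
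- **Chains.** Pivots and switches are called *ports*. Attach $\Gamma$ chains to each port. A chain is a path of $3D$ cells followed by one more cell, its *cap*.

```
 switch - ... - cell               cell - ... - switch     (plain)
                  |                 |
               v_{j-1}             v_j
                  |                 |
 switch - ... - cell ------------- cell - ... - switch     (bridged)
```

*Figure 1: Block $j$, with leaves and chains omitted.*

Ports, followers, and arm cells have innate opinion $0$. One cap has innate opinion $1$, and the other caps have $0$. We choose the opinions of the remaining chain cells below.

After that choice, add leaves to a cap of the appropriate opinion until the numbers $n_0,n_1$ of nodes with innate opinions $0,1$ satisfy $n_0-n_1=2k-1$. The new leaves share the cap's opinion. A strict majority then consists of $n_1+k$ nodes. The result is a uniform tree of polynomial size.

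### A.2 Where the stooges must be

Call a set *regular* if it consists of all pivots, some followers, and a set $T$ of switches.

**Claim 1.** *If at most $k$ stooges flip the median, then they form a regular set $S$ of size $k$. All nodes of $S$ are supporters when their resistances are set to $0$.*

*Proof.* A non-stooge with innate opinion $0$ has opinion at most $1/2$. So $S$ consists of exactly $k$ supporters with innate opinion $0$. By Lemma 1(b), they remain supporters at resistance $0$. Each $c\in S$ then satisfies $\sum_{u\sim c}(x_u-x_c)=0$.

Suppose $c\in S$ is a cell. Its stooge leaves contribute $0$ to this sum. At least $3k$ other leaves contribute $-x_c/2<-1/4$ each. At most three further neighbors contribute less than $1/2$ each. The sum is negative, a contradiction.

A leaf with innate opinion $0$ has opinion at most that of its neighbor, whose innate opinion is also $0$. So the leaf lies in $S$ only if its neighbor does. Hence $S$ contains only pivots, followers, and switches. If a pivot were missing, then $|S|\le m(2m+1)+4m=k-1$. $\square$

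### A.3 The equilibrium of a regular set

Fix any regular set, give its nodes resistance $0$, and let $x$ be the equilibrium.

**Cells.** Eliminating the leaves of a cell $c$ with two other neighbors $u,u'$ gives

$$\Gamma x_c=(\Gamma-2)s_c+x_u+x_{u'}.$$

For the first cell of a bridged arm, the same calculation shows that $(\Gamma+2)x_c$ is the sum of the opinions of its three non-leaf neighbors.

Consider a run $c_1,\dots,c_\ell$ of two-neighbor cells between nodes $p$ and $p'$. Define $h_0=1$, $h_{\ell+1}=0$, and $h_{r-1}=\Gamma h_r-h_{r+1}$ for $1\le r\le\ell$. Backward induction gives $\Gamma-1\le h_{r-1}/h_r\le\Gamma$. Multiplying the $r$-th cell equation by $h_r$ and summing yields

$$x_{c_1}=h_1x_p+(\Gamma-2)\sum_{r=1}^{\ell}h_rs_{c_r}+h_\ell x_{p'}.\tag{3}$$

For $\ell=D$, write $\nu=h_1$ and $\omega=h_D$. Then $0<\nu<1$ and $\Gamma^{-D}\le\omega\le(\Gamma-1)^{-D}$.

**Chains.** Now take $\ell=3D$ and put $\gamma=\Gamma(1-h_1)\in[\Gamma-2,\Gamma-1]$. The chains of a port can imitate a neighbor with a prescribed opinion.

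**Claim 2.** *Given a port $p$ and a rational $\sigma_p\in[0,4/5]$, we can choose binary opinions for its chain cells in polynomial time so that, for every regular set,*

$$\sum_{\text{chains at }p}(x_{c_1}-x_p)=\gamma(\sigma_p-x_p)\pm\omega^2 .$$

*Proof.* Suppose that $N_r$ of the $\Gamma$ chains have opinion $1$ in position $r$. By (3), the left side is $-\gamma x_p+(\Gamma-2)\sum_rN_rh_r$, plus a contribution in $[0,\Gamma h_{3D}]$ from the caps.

Choose the digits $N_r$ greedily to approximate $\gamma\sigma_p$ from below. They lie in $\{0,\dots,\Gamma\}$, because $\gamma\sigma_p\le(\Gamma-2)h_0$ and $h_{r-1}\le\Gamma h_r$. The final remainder lies in $[0,\Gamma h_{3D}]$. The total error is therefore at most $\Gamma(\Gamma-1)^{-3D}\le\Gamma^{-2D}\le\omega^2$. $\square$

This proof uses only that the caps have opinions in $[0,1]$, so padding the caps does not affect it.

**Switches.** For a switch $i$, the sum $\sum_{u\sim i}(x_u-x_i)$ is $0$ if $i\in T$, and $(\Gamma+1)x_i$ otherwise. By (3), the last cell of its arm has opinion $\nu x_i\pm\omega$. Claim 2 gives

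$$x_i=\bigl(U_0+U\cdot1_{[i\in T]}\bigr)\sigma_i\pm\omega,\qquad U_0=\frac{\gamma}{\gamma+\Gamma+2-\nu},\qquad U=\frac{\gamma}{\gamma+1-\nu}-U_0.\tag{4}$$

Here $2/5\le U\le3/5$ and $U_0+U\ge0.99$.

**Pivots.** Let $b=\Gamma-\nu$ and $f=1/(b+3)$. Consider an arm with pivot $v$, first cell $c$, and switch $i$. Its second cell has opinion $\nu x_c+\omega x_i$. For a plain arm, this gives $x_c=(x_v+\omega x_i)/b$.

For a bridged arm, use primes for its partner. Then $(b+2)x_c=x_v+\omega x_i+x_{c'}$, and symmetrically for $c'$. Hence

$$x_c=\frac{(1-f)(x_v+\omega x_i)+f(x_{v'}+\omega x_{i'})}{b+1}.$$

Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$. For a plain switch at $v_j$, put $g_i=e_j$ and $b_i=b$. For a switch at $v_j$ bridged toward $v_{j'}$, put $g_i=(1-f)e_j+fe_{j'}$ and $b_i=b+1$. Let $d_j\in\{1,2\}$ be the number of plain arms at $v_j$, so that $\sum_jd_j=2m$.

Write $\mathbf x$ and $\boldsymbol\sigma$ for the vectors of pivot opinions and pivot parameters $\sigma_{v_j}$. The equations $\sum_{u\sim v_j}(x_u-x_{v_j})=0$ become

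$$H\mathbf x=\gamma\boldsymbol\sigma+\omega\sum_i\frac{x_i}{b_i}\,g_i-z\pm\omega^2 .\tag{5}$$

Here $z_j$ is $x_{v_j}/2$ times the number of non-stooge followers of $v_j$. The matrix $H$ is symmetric and tridiagonal, with

$$H_{jj}=\gamma+d_j\Bigl(2-\frac1b-\frac{1-f}{b+1}\Bigr),\qquad H_{j-1,j}=-\frac f{b+1}.$$

It does not depend on the regular set. Its row sums lie in $[\gamma,\gamma+4]$, so diagonal dominance gives $\|H^{-1}\|_\infty\le1$. Also $\|H\|_\infty\le2\Gamma$ and $|H_{j-1,j}|\ge1/(2\Gamma^2)$.

### A.4 Encoding the numbers

Define $y^L$ by $y^L_0=1$ and $(Hy^L)_j=0$ for $j<m$. Define $y^R$ by $y^R_m=1$ and $(Hy^R)_j=0$ for $j>0$. Each step of these recurrences multiplies the largest absolute entry by at most $4\Gamma^3+1\le\Gamma^4$. So all entries have absolute value at most $\Lambda$. Put

$$\varphi^j=(y^L_0,\dots,y^L_{j-1},-y^R_j,\dots,-y^R_m)\qquad(1\le j\le m).$$

Then $\varphi^j_0=1$, $\varphi^j_m=-1$, and $H\varphi^j$ is supported on coordinates $j-1$ and $j$.

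Let $i,i'$ be the bridged switches of block $j$. Their vectors $g_i,g_{i'}$ span these two coordinates, so we can define $\epsilon_i,\epsilon_{i'}$ by

$$\epsilon_ig_i+\epsilon_{i'}g_{i'}=\tau a_jH\varphi^j .$$

The inverse of this $2\times2$ system has norm $1/(1-2f)\le2$. Thus $|\epsilon_i|,|\epsilon_{i'}|\le4\Gamma\Lambda\tau a_j$. Set $\epsilon_i=0$ for plain switches. In total, $\sum_i|\epsilon_i|\le8\Gamma^{-7}$.

Let $\psi_0=\frac12-t$, $\psi_m=\frac12+t$, and $\psi_j=\Lambda\bar a+1$ for $0<j<m$. Let $\Delta=3\omega U/(4b)$, which lies in $[\omega/(4\Gamma),\omega]$. We apply Claim 2 with

$$\sigma_i=\frac{3b_i}{4b}(1+\epsilon_i),\qquad \gamma\boldsymbol\sigma=\tfrac12H\mathbf 1-\omega U_0\sum_i\frac{\sigma_i}{b_i}\,g_i-\Delta d+\Delta\tau H\psi .$$

The switch values lie in $[0.74,0.8]$. In the pivot formula, the last three terms total at most $1$ in absolute value, so the pivot values are within $3/\gamma$ of $1/2$. All values are thus permitted by Claim 2. They are rational and computable in polynomial time, which completes the construction.

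Put $\xi=(\mathbf x-\frac12\mathbf 1)/\Delta$ and $q=\sum_{i\in T}g_i-d$. Substituting (4) into (5) gives a total error of at most $2\omega^2\le8\Gamma\omega\Delta\le\Delta\tau/4$. Therefore

$$H\xi=q-\frac z\Delta+\zeta,\qquad \zeta=\sum_{i\in T}\epsilon_ig_i+\tau H\psi\pm\frac\tau4,\qquad\|\zeta\|_\infty\le13\Gamma^{-7}\le\Gamma^{-6}.\tag{6}$$

Suppose that $z=q=0$, and that $T$ contains both bridged switches of the blocks in a set $J$ and no other bridged switches. Applying $H^{-1}$ to (6) gives

$$\frac\xi\tau=\sum_{j\in J}a_j\varphi^j+\psi\pm\frac14 .\tag{7}$$

With $a(J)=\sum_{j\in J}a_j$, the first coordinate is $a(J)-t+\frac12\pm\frac14$, and the last is $t-a(J)+\frac12\pm\frac14$. All other coordinates are positive. In this situation, all pivots are supporters if and only if $a(J)=t$.

### A.5 Correctness

$(\Rightarrow)$ Suppose $a(J)=t$. Give resistance $0$ to all pivots and followers, to the bridged switches of the blocks in $J$, and to the plain switches of the other blocks. These are $k$ stooges, and $z=q=0$.

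By (7), the pivots are supporters, and hence so are their followers. By (4), so are the chosen switches. No resistance equals $1$, so every opinion is positive. Thus all $n_1$ nodes with innate opinion $1$ are supporters as well, and the median flips.

$(\Leftarrow)$ Suppose the median can be flipped. Claim 1 gives a regular set of size $k$ with $\xi>0$. Since $H$ is symmetric with row sums at least $1$, summing (6) yields

$$0<\|\xi\|_1\le\mathbf 1^\top H\xi\le|T|-2m-\|z\|_1/\Delta+\Gamma^{-5}.\tag{8}$$

A non-stooge follower would give $\|z\|_1/\Delta>1/(4\omega)>2m+1$. This is impossible, since $|T|\le4m$. So all followers are stooges, $z=0$, and $|T|=2m$. Now (8) gives $\|\xi\|_1\le\Gamma^{-5}$, and (6) gives

$$\|q\|_\infty\le2\Gamma^{-4}+\Gamma^{-6}<f .$$

For block $j$, let $\delta_j\in\{-1,0,1\}$ be the indicator that its left bridged switch lies in $T$, minus the indicator for its right one. Put $\delta_0=\delta_{m+1}=0$. By the definition of $g_i$,

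$$q_j\in\mathbb Z+f(\delta_j-\delta_{j+1}).$$

Since $f\le1/4$ and $|q_j|<f$, we get $\delta_j=\delta_{j+1}$ and $q_j=0$ for every $j$. Hence all $\delta_j$ vanish, so $T$ contains both or neither of the bridged switches in each block. Equation (7) applies and gives a set $J$ with $a(J)=t$. $\square$

## B Hardness on Paths and Small Vertex Covers

Both parts of Theorem 2 use the following NP-complete form of Partition [GJ79, SP12]. Given positive integers $a_1\le\dots\le a_{2m}$ with sum $2t$, where $m\ge2$, is there a set $I$ of $m$ indices with $a(I)=t$?

*Proof of Theorem 2(a).* Set $c=1/(40t)$ and $g=c/(8m^2)$. Define the strictly increasing positions

$$p_i=\frac12+c\Bigl(a_i-\frac tm+\frac i{8m^2}\Bigr)\in[0.4,0.6].$$

Place $4m+1$ nodes on the real line as listed below. Join consecutive nodes by an edge whose weight is the reciprocal of their distance.

- At $0,1,\dots,2m-2$, place nodes with $s=\alpha=1$.
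- At $1/4$ and $3/4$, place *pivots* with $s=\alpha=0$.
- At each $p_i$, place a *load* with $s=0$ and $\alpha=g/(g+\deg)$, where $\deg$ is its weighted degree.

Take $k=m$ and $\theta=1-g(m+c)/8$. By Lemma 1(b), it suffices to consider interventions that give resistance $0$ to exactly $m$ loads. Let $I$ index the other loads.

Interpolate the opinions linearly. Equation (1) says that the slope increases by $g\,x(p_i)$ at each $p_i$ with $i\in I$, and does not change elsewhere in $(0,1)$. Since $x(0)=x(1)=1$,

$$1-x(z)=g\sum_{i\in I}x(p_i)\min(z,p_i)\bigl(1-\max(z,p_i)\bigr)\qquad(0\le z\le1).$$

In particular, $x\ge1-gm$. Every load has $1-x\ge0.16\,gm(1-gm)>1-\theta$, so no load is a supporter. Hence the median flips exactly when both pivots are supporters, that is, when

$$\sum_{i\in I}x(p_i)(1-p_i)<\frac{m+c}2\qquad\text{and}\qquad\sum_{i\in I}x(p_i)\,p_i<\frac{m+c}2 .$$

Replacing each $x(p_i)$ by $1$ increases these sums by at most $gm^2=c/8$. Moreover, $\sum_{i\in I}p_i=m/2+c\,(a(I)-t+\iota)$ for some $\iota\in[0,1/4]$. If $a(I)=t$, both sums are at most $m/2+c/4$. Otherwise one is at least $m/2+5c/8$. So the median flips exactly when $a(I)=t$. Dividing all innate opinions by $2\theta$ moves the threshold to $1/2$. $\square$

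**Linear tests.** Part (b) and Theorem 3(b) share a directed gadget. There are two *anchors* $o_0,o_1$ with innate opinions $0,1$, resistance $1$, and self-loops. *Items* have $s=1$ and $\alpha=0$, and listen only to $o_0$. All further nodes have $s=\alpha=0$ and listen only to previously created nodes. The opinion of $o_0$ is always $0$. By Lemma 1(b), we may assume that all stooges are items with resistance $1$. An item's opinion then indicates whether it was chosen.

Let $\sum_ic_ix_i$ be an integer-valued combination of opinions, with nonnegative integer coefficients that are not all zero. Let $0\le b\le\sum_ic_i$ be an integer, and put $P=4\sum_ic_i$. A *test* for $\sum_ic_ix_i\ge b$ is a node that gives weight $c_i/P$ to input $i$, weight $\frac12-(b-\frac12)/P$ to $o_1$, and the remaining weight to $o_0$. Its opinion is

$$\frac12+\frac1P\Bigl(\sum_ic_ix_i-b+\frac12\Bigr).$$

This is at least $\frac12+\frac1{2P}$ if the inequality holds, and below $\frac12$ otherwise. Adding isolated anchors lets us turn any required number of supporters into the majority requirement, with $n$ odd.

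*Proof of Theorem 2(b).* Use $2m$ items, budget $m$, and tests for

$$\sum_ia_ix_i\ge t\qquad\text{and}\qquad\sum_i(2t-a_i)x_i\ge(2m-1)t .$$

Require $m+3$ supporters, which forces both tests to pass. Adding the inequalities shows that both hold exactly when the chosen set $I$ has $|I|=m$ and $a(I)=t$. The two tests and $o_0,o_1$ form a vertex cover. $\square$

## C Lower Bounds for Treewidth

Let a graph have $\kappa$ color classes, each identified with $\{0,\dots,N\}$, and let its edges join distinct classes. Under ETH, no algorithm decides in time $f(\kappa)N^{o(\kappa)}$ whether there is a clique with one vertex in each class [CHKX06; CFK+15, Chapter 14]. By complementation, the same holds for independent sets.

### C.1 Multiplicative error

A *thread* in a uniform network is a path whose interior nodes have degree two and innate opinion $0$. Its length is its number of interior nodes. The walk *crosses* a thread if it passes through it from one end to the other. Put $\lambda=2-\sqrt3$.

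**Lemma 3.** *Suppose a thread has $r\ge1$ interior non-stooges.*

*(i) A walk starting outside its interior ever crosses it with probability at most $2n\lambda^r$.*

*(ii) Suppose the interior stooges have resistance $0$ and form an initial segment. Then a walk entering from that end crosses before returning with probability at least $\lambda^r/(2n)$.*

*Proof.* Number the nodes $0,\dots,\ell+1$. Let $\phi_j$ be the probability of reaching $\ell+1$ from $j$ before stopping or reaching $0$. The sequence $\phi$ is nonnegative and convex with $\phi_0=0$, so it is nondecreasing. Hence

$$\Phi_j=\phi_{j+1}-\lambda\phi_j=(\phi_{j+1}-\phi_j)+(1-\lambda)\phi_j$$

is nondecreasing. At a non-stooge, $\phi_{j+1}=4\phi_j-\phi_{j-1}$, which gives $\Phi_j=\Phi_{j-1}/\lambda$. Since $\Phi_0=\phi_1$ and $\Phi_\ell\le1$, we obtain $\phi_1\le\lambda^r$. The same holds from the other end.

After each entry, a walk that ignores stopping would reach the nearest interior non-stooge before returning with probability at least $1/n$. So the actual walk stops inside the thread with probability at least $1/(2n)$. The expected number of entries is therefore at most $2n$, which proves (i).

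For (ii), let there be $j$ interior stooges. Then $\phi_{j+1}=(j+1)\phi_1$, so $\frac12\le\Phi_\ell=\lambda^{-r}\Phi_j\le\lambda^{-r}n\phi_1$. $\square$

*Proof of Theorem 3(a).* We reduce from the independent set problem. Introduce nonnegative integer variables $p_i,\bar p_i$ for each class $i$. For $1\le t\le N$, include the clause

$$(p_i\ge t)\vee(\bar p_i\ge N+1-t).$$

Together, these clauses say that $p_i+\bar p_i\ge N$. For each edge joining vertex $t$ of class $i$ to vertex $t'$ of class $j$, include

$$(p_i\ge t+1)\vee(\bar p_i\ge N-t+1)\vee(p_j\ge t'+1)\vee(\bar p_j\ge N-t'+1).$$

A satisfying assignment of total value at most $\kappa N$ has $\bar p_i=N-p_i$. The edge clause then says that $(p_i,p_j)\ne(t,t')$. So such an assignment exists exactly when the independent set does.

For an integer $M$ chosen below, set $J=5\kappa M$, $k=\kappa NJ$, and $R=4k$. Build the following uniform network.

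- There is one *source*, the only node with innate opinion $1$.
- Each variable has a *hub*, joined to the source by a thread of length $R$.
- Each clause has $k/M=5\kappa^2N$ *clients*. For each literal $(p\ge t)$ of the clause, each of its clients is joined to the hub of $p$ by a thread of length $R+tJ$.
- One *dummy* node is joined to the source by a thread of length $3R$.

Let $C$ be the number of clients, and let $Y-1$ be the number of nodes so far. Attach $Y$ leaves to each client and $(C-1)Y$ leaves to the dummy. Then $n=2CY-1$. Deleting the hubs leaves a forest, so the treewidth is at most $2\kappa+1$.

$(\Rightarrow)$ Suppose the assignment exists. On the thread between the hub of $p$ and the source, give resistance $0$ to the $pJ$ interior nodes nearest the hub. This uses $k$ stooges.

Through a true literal, each client reaches the source along two threads with at most $2R$ interior non-stooges in total. A walk from one of its leaves moves to the client with probability $1/2$. It enters each of the two threads with probability at least $1/(2n)$, and stops at the source with probability $1/2$. By Lemma 3(ii), all $CY$ client leaves have opinion at least $\lambda^{2R}/(64n^4)$. So does the median.

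$(\Leftarrow)$ Suppose no such assignment exists, and fix any intervention with at most $k$ stooges. Let $k_p$ count the interior stooges between the hub of $p$ and the source. Assign to $p$ the value $\lfloor(k_p+2M)/J\rfloor$. These values sum to at most $\lfloor\kappa N+4/5\rfloor=\kappa N$, so some clause fails. Each of its literals $(p\ge t)$ satisfies $k_p+2M<tJ$.

One client of this clause has at most $M$ interior stooges on its threads. Each two-thread route from this client to the source has at least

$$(R+tJ-M)+(R-k_p)>2R+M$$

interior non-stooges. Every other route makes at least three crossings. Every thread has at least $3k$ interior non-stooges, and $9k\ge2R+M$. By Lemma 3(i), the strong Markov property, and a union bound, the leaves of this client have opinion at most

$$\bigl(4(2n)^2+n^3(2n)^3\bigr)\lambda^{2R+M}\le9n^6\lambda^{2R+M}.$$

The dummy's leaves obey the same bound. Together these are $CY$ nodes, so the bound holds for the median.

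The two cases differ by a factor of at least $3^M/(576n^{10})$. We have $n\le MZ$ for an integer $Z=\mathrm{poly}(\kappa,N)$ independent of $M$, which we may take larger than any fixed constant. Choose $M=Z^{\lceil1/\delta\rceil}$. Then $n\le M^{1+\delta}$, and the gap exceeds $2^M\ge2^{n^{1-\delta}}$. The reduction has polynomial size and treewidth $O(\kappa)$, so the supposed algorithm would contradict ETH. $\square$

### C.2 Additive error

*Proof of Theorem 3(b).* We reduce from the clique problem with edge set $E$, using the tests of Appendix B. Give each variable $p\in\{p_i,\bar p_i\}$ its own $N$ items, and let $p$ be the number of them chosen. Its hub puts weight $1/(2N)$ on each of these items and $1/2$ on $o_0$. The hub's opinion is $p/(2N)$, so it is never a supporter. Set $k=\kappa N$.

For each class, create $2|E|+1$ tests for $p_i+\bar p_i\ge N$. For each edge joining vertex $t$ of class $i$ to vertex $t'$ of class $j>i$, create tests for

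$$(N+1)p_i+p_j\ge(N+1)t+t',\qquad (N+1)\bar p_i+\bar p_j\ge(N+1)(N-t)+(N-t').$$

Require $1+\kappa N+\kappa(2|E|+1)+|E|+\binom\kappa2$ supporters.

This count is unreachable if a class test fails. If all class tests pass, then exactly $\kappa N$ items are chosen and $\bar p_i=N-p_i$. Each edge then contributes two supporters if $(p_i,p_j)=(t,t')$, and one otherwise. So the count is reachable exactly when the clique exists.

Every test has $P\le8N(N+2)$. The optimal median is thus at least $\frac12+\frac1{16N(N+2)}$ if the clique exists, and at most $\frac12$ otherwise. The hubs and $o_0,o_1$ form a vertex cover of size $2\kappa+2$, which also bounds the treewidth. Running the supposed algorithm with $\varepsilon=1/(32N(N+2))$ would contradict ETH. $\square$
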